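# A sharp convergence criterion and first-order asymptotics for layer regularizations of hybrid optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems whose dynamics and cost jump across interfaces, and their smoothing in layers of width of order $\varepsilon$. Haberkorn and Trélat stated that the extremals of the smoothed problems converge to the hybrid extremal. Two examples show that this requires a hypothesis on the interior of the layers, and we determine that hypothesis. We consider a strict local minimizer that crosses finitely many interfaces transversally and has a unique extremal lift, which is normal. We assume convex extended velocity sets and a condition implied by uniqueness of the optimal control. If the layer profile satisfies two explicit inequalities, then the regularized problems, localized near the minimizer, have solutions converging to it. Moreover, the optimal value has an explicit first-order expansion in $\varepsilon$, and the adjoint vector has a uniform asymptotic description, including inside the layers. For $C^2$ interfaces and regularizations built on a fixed transition function, the two inequalities are necessary and sufficient for convergence to hold and to persist under small perturbations of the profile.

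**Key words.** optimal control, hybrid control, regularization, boundary layer, adjoint vector, sliding

**AMS subject classifications.** 49J15, 49K15, 34A38

## 1. Introduction and main results

### 1.1. Hybrid optimal control

We count time among the state variables and write $z=(t,x)\in\mathbb R^{1+n}$. Let $(X_\alpha)$ be disjoint open sets whose closures cover $\mathbb R^{1+n}$. Points lying in no $X_\alpha$ are *interface points*. Let $\Omega\subset\mathbb R^m$ be compact. For each $\alpha$, let
$$\tilde f_\alpha=(f_\alpha,f^0_\alpha):\mathbb R^{1+n}\times\Omega\to\mathbb R^{1+n}\times\mathbb R$$
be continuous together with $\partial_z\tilde f_\alpha$, the first component of $f_\alpha$ being $1$. Put $\tilde f=(f,f^0)=\tilde f_\alpha$ on $X_\alpha$.

A *process* on $[0,T]$ is a measurable control $u$ with values in $\Omega$ and a Lipschitz curve $z$ that meets the interfaces at finitely many times and satisfies $\dot z=f(z,u)$ almost everywhere. It is *admissible* if $(z(0),z(T))\in M$, where $M$ is a closed subset of $(\{0\}\times\mathbb R^n)\times\mathbb R^{1+n}$. This covers fixed and free final times. The problem (HOCP) is to minimize
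$$C(z,u)=\int_0^T f^0(z,u)\,dt$$
over admissible processes. Curves on $[0,T]$ and $[0,T']$ are compared through $d(z,z')=\max_{0\le s\le1}|z(sT)-z'(sT')|$. In particular, $|T-T'|\le d(z,z')$.

Fix an admissible process $(\bar z,\bar u)$ on $[0,\bar T]$, with cost $\bar C$.

**Definition 1.1.** The process $(\bar z,\bar u)$ is *transversal* if it meets the interfaces exactly at times $0<t_1<\dots<t_N<\bar T$, with $N\ge1$, and there are $\kappa,\rho>0$ with the following property. On a closed ball $U_i$ centered at $z_i=\bar z(t_i)$, the regions visited before and after $t_i$ are $\{F_i<0\}$ and $\{F_i>0\}$ for a $C^1$ function $F_i$, and
$$\tfrac{d}{dt}F_i(\bar z(t))\ge\kappa\quad\text{a.e. on }W_i=[t_i-\rho,t_i+\rho].$$

We take the balls disjoint, and the windows $W_i\subset(0,\bar T)$ disjoint and so short that $\bar z(W_i)$ is interior to $U_i$. Set $t_0=0$, $t_{N+1}=\bar T$ and $\xi_i=\nabla F_i(z_i)\neq0$. We write $\tilde f_j$ for the data of the region visited during $(t_j,t_{j+1})$.

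Let $H(z,P,p^0,u)=\langle P,f(z,u)\rangle+p^0f^0(z,u)$, and define $H_j$ likewise from $\tilde f_j$. An *extremal lift* of $(\bar z,\bar u)$ is a nonzero pair $(P,p^0)$, with $p^0\le0$ and $P$ Lipschitz between crossing times, such that
$$\dot P=-\partial_zH(\bar z,P,p^0,\bar u),\qquad H(\bar z,P,p^0,\bar u)=\max_{v\in\Omega}H(\bar z,P,p^0,v)=0\quad\text{a.e.},\tag{1.1}$$
$$P(t_i^+)-P(t_i^-)\in\mathbb R\xi_i,\qquad (P(0),-P(\bar T))\in N_M(\bar z(0),\bar z(\bar T)).\tag{1.2}$$
Here $N_M$ is the limiting normal cone [10]. The lift is *normal* if $p^0<0$. The first component of $P$ is minus the usual Hamiltonian. When $\bar u$ has one-sided limits at $t_i$, these conditions give the usual jump formula [8, (1.5)] of the hybrid maximum principle.

The jumps make shooting methods hard to initialize, so one often solves a smoothed problem first. Haberkorn and Trélat [8, Theorem 1.6] stated that the solutions of such problems converge, and that their adjoint vectors converge away from the crossing times. They assume that the lift is unique on every subinterval and that the sets of velocities and of their state derivatives are convex. They also assume either that the regularized optimal controls are continuous, or that the system is control-affine with an extreme optimal control.

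Several related results are known.

- Stewart and Anitescu [12], and Westenbroek, Xiong, Ames and Sastry [14], prove convergence of cost gradients along a fixed control, under one-sided conditions on the discontinuity. The rate $O(\varepsilon)$ is obtained in [14].
- Bayen, Boumaza and Rapaport [5] treat the time crisis problem, where only the cost jumps. They relate boundedness of the adjoint vectors to an $L^1$ bound along the regularized solutions.
- Bayen, Bouali and Rapaport [4] obtain subsequential convergence of solutions, allowing nonsmooth interfaces, for a different scheme with additional controls and a penalization.
- Barles, Briani and Chasseigne [2] show, for controllable two-domain problems, that interpolating the Hamiltonians selects the value function in which all sliding motions are allowed. Effective interface conditions for Hamilton–Jacobi equations are described by flux limiters in [1, 9]. Our condition (L2) is a pointwise analogue of requiring the limiter to be inactive.

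The statement of [8, Theorem 1.6] is not correct without a further hypothesis. In section 3 we give two problems satisfying all its assumptions. In one the regularized target is unreachable, and in the other the final times do not converge to the optimal one. We identify the missing hypothesis, prove that it is sharp, and obtain stronger conclusions while removing several of the assumptions above. No bound on the regularized adjoint vectors, and no transversality of the regularized solutions, is assumed.

Section 1.2 describes the regularizations and section 1.3 states the results. The proofs occupy section 2.

### 1.2. Regularization procedure

For $\tilde g=(g,g^0)$ defined on $\Omega$, we call $\{(g(u),g^0(u)+s):u\in\Omega,\ s\ge0\}$ its *extended velocity set*. Let $\mathcal U$ be a neighborhood of $\bar z([0,\bar T])$ with no interface point outside the balls $U_i$. We shrink $\mathcal U$ and the range of $\varepsilon$ whenever convenient.

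**Definition 1.2.** A *layer regularization* is a family $\tilde f^\varepsilon=(f^\varepsilon,f^{0\varepsilon})$ on $\mathcal U\times\Omega$, continuous together with $\partial_z\tilde f^\varepsilon$, with first component $1$ and convex extended velocity sets, such that the following hold.

**(R1)** $\tilde f^\varepsilon=\tilde f$ outside the layers $\{z\in U_i:|F_i(z)|<\varepsilon\}$.

**(R2)** For each $i$ there is a *profile* $\tilde g_i(y,u)=(g_i,g_i^0)(y,u)$, $y\in\mathbb R$, continuous together with $\partial_y\tilde g_i$, such that, uniformly in $u$ as $(\varepsilon,z)\to(0,z_i)$,
$$\tilde f^\varepsilon(z,u)-\tilde g_i(F_i(z)/\varepsilon,u)\to0,\qquad \varepsilon\,\partial_z\tilde f^\varepsilon(z,u)-\partial_y\tilde g_i(F_i(z)/\varepsilon,u)\,\xi_i^{\top}\to0 .$$

The regularization is *standard* if each $F_i$ is $C^2$ and $\tilde f^\varepsilon(z,u)=\tilde G_i(z,F_i(z)/\varepsilon,u)$ near $z_i$. Here $\tilde G_i$ and its first derivatives in $(z,y)$ are continuous, $\tilde G_i=\tilde f_{i-1}$ for $y\le-1$, and $\tilde G_i=\tilde f_i$ for $y\ge1$.

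The profile equals $\tilde f_{i-1}(z_i,\cdot)$ for $y\le-1$ and $\tilde f_i(z_i,\cdot)$ for $y\ge1$. Its extended velocity sets are limits of convex sets, hence convex. Near the reference curve, $\tilde f^\varepsilon$ and $\varepsilon\partial_z\tilde f^\varepsilon$ are uniformly bounded.

The basic example is the interpolation used in [8, 11],
$$\tilde G_i=(1-b(y))\tilde f_{i-1}+b(y)\tilde f_i,\tag{1.3}$$
where $b:\mathbb R\to[0,1]$ is $C^1$, equal to $0$ for $y\le-1$ and to $1$ for $y\ge1$. Its extended velocity sets are convex if, for instance, $\Omega$ is convex, the dynamics are affine in $u$, and the costs are convex in $u$.

For small $r>0$, let $(\mathrm{OCP})_{\varepsilon,r}$ be the problem of minimizing $C^\varepsilon=\int_0^Tf^{0\varepsilon}(z,u)\,dt$ subject to
$$\dot z=f^\varepsilon(z,u),\qquad (z(0),z(T))\in M,\qquad d(z,\bar z)\le r.$$
Its value is $V^\varepsilon_r$. Its extremal lifts are defined by (1.1)–(1.2) along the process considered, with the Hamiltonian $H^\varepsilon$ of $\tilde f^\varepsilon$ and without jumps.

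### 1.3. Main results

Our assumptions on the hybrid problem are the following.

**(A1)** The extended velocity set of $\tilde f_\alpha(z,\cdot)$ is convex for all $\alpha$ and $z$.

**(A2)** The process $(\bar z,\bar u)$ is transversal.

**(A3)** There is $r_0>0$ such that every admissible process with $d(z,\bar z)\le r_0$ has cost at least $\bar C$, with equality only if $z=\bar z$.

**(A4)** Up to a positive factor, $(\bar z,\bar u)$ has exactly one extremal lift, and it is normal. We denote it by $(\bar P,-1)$.

**(A5)** For a.e. $t$, the equality $\tilde f(\bar z(t),v)=\tilde f(\bar z(t),\bar u(t))$ implies $\partial_z\tilde f(\bar z(t),v)=\partial_z\tilde f(\bar z(t),\bar u(t))$.

By measurable selection, (A5) holds whenever the optimal control is unique. Write
$$\bar P(t_i^+)-\bar P(t_i^-)=\nu_i\xi_i,\qquad \bar P(t)=P_c(t)+\sum_{t_i<t}\nu_i\xi_i ,$$
so that $P_c$ is Lipschitz. Define the *normal velocity* and the *reduced cost* in the $i$th layer by
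$$a_i(y,u)=\langle\xi_i,g_i(y,u)\rangle,\qquad c_i(y,u)=g_i^0(y,u)-\langle\bar P(t_i^-),g_i(y,u)\rangle .$$
The two layer conditions are required for all $i$ and all $y\in[-1,1]$:

**(L1)** $\max_{u\in\Omega}a_i(y,u)>0$.

**(L2)** $c_i(y,u)>0$ whenever $a_i(y,u)=0$.

Thus every level of the layer can be crossed, and sliding along a level has a positive reduced cost. Under these conditions we set
$$\Lambda_i(y)=\min\Big\{\frac{c_i(y,u)}{a_i(y,u)}:a_i(y,u)>0\Big\},\qquad \Theta=\sum_{i=1}^N\Big(\int_{-1}^1\Lambda_i(y)\,dy-\nu_i\Big).$$
Lemma 2.1 shows that $\Lambda_i$ is well defined and continuous, equal to $0$ for $y\le-1$ and to $\nu_i$ for $y\ge1$. Below, functions are extended by constants beyond their final times.

**Theorem 1.3.** *Assume (A1)–(A5), and let a layer regularization satisfy (L1) and (L2). Take $\kappa,\rho$ small enough. There is $r_*>0$ such that, for each $r\in(0,r_*]$, the problem $(\mathrm{OCP})_{\varepsilon,r}$ has a solution for all small $\varepsilon$. For any choice of solutions $(z^\varepsilon,u^\varepsilon)$ on $[0,T^\varepsilon]$, the following hold as $\varepsilon\to0$.*

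1. *$d(z^\varepsilon,\bar z)\to0$, and $\dot z^\varepsilon\to\dot{\bar z}$ in the weak star topology of $L^\infty$.*
2. *$V_r^\varepsilon=\bar C+\varepsilon\Theta+o(\varepsilon)$.*
3. *For small $\varepsilon$, $\frac d{dt}F_i(z^\varepsilon)\ge\kappa$ a.e. on $W_i$. So each layer is crossed once, in time at most $2\varepsilon/\kappa$.*
4. *For small $\varepsilon$, extremal lifts exist and all of them are normal. Let $(P^\varepsilon,-1)$ be any one. Put $y_i^\varepsilon=F_i(z^\varepsilon)/\varepsilon$ on $W_i$, with $y_i^\varepsilon=-1$ before $W_i$ and $y_i^\varepsilon=1$ after. Then*
$$\sup_{0\le t\le T^\varepsilon}\Big|P^\varepsilon(t)-P_c(t)-\sum_{i=1}^N\Lambda_i(y_i^\varepsilon(t))\,\xi_i\Big|\longrightarrow0.\tag{1.4}$$
*In particular, $P^\varepsilon\to\bar P$ locally uniformly away from the crossing times.*
5. *Suppose that, for a.e. $t$, the Dirac mass at $\bar u(t)$ is the only probability measure on $\Omega$ under which $\tilde f(\bar z(t),\cdot)$ has mean $\tilde f(\bar z(t),\bar u(t))$. Then $u^\varepsilon\to\bar u$ in $L^1$.*

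We say that a regularization *converges* if, for some $r>0$, the problems $(\mathrm{OCP})_{\varepsilon,r}$ have solutions for small $\varepsilon$ and these tend to $\bar z$. It *converges stably* if convergence holds after adding to $\tilde f^\varepsilon$, in each $U_i$, any term $\tilde E_i(F_i(z)/\varepsilon)$ of sufficiently small supremum norm. Here $\tilde E_i$ is $C^1$, vanishes outside $(-1,1)$, and has zero time component.

**Theorem 1.4.** *Assume (A1)–(A5), and consider a standard regularization.*

1. *If $\max_ua_i(y,u)<0$ for some $i$ and $y$, then $(\mathrm{OCP})_{\varepsilon,r}$ has no admissible process for small $r$ and $\varepsilon$.*
2. *Suppose that (L1) holds and that, for some $i$, $y$ and $v^\pm\in\Omega$,*
$$a_i(y,v^-)<0<a_i(y,v^+),\qquad \frac{c_i(y,v^+)}{a_i(y,v^+)}<\frac{c_i(y,v^-)}{a_i(y,v^-)}.\tag{1.5}$$
*Then $\limsup_{\varepsilon\to0}V^\varepsilon_r<\bar C$ for every $r$, and the regularization does not converge.*
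3. *The regularization converges stably if and only if (L1) and (L2) hold.*

At $y=\pm1$, condition (L2) does not depend on the regularization. It says that no control tangent to the interface maximizes either one-sided Hamiltonian at the crossing. This is the only obstruction that cannot be removed.

**Corollary 1.5.** *Assume (A1)–(A5), and consider a standard regularization. If (L2) fails at $y=1$ or $y=-1$, no standard regularization converges stably. Otherwise, let $\varphi\in C^1(\mathbb R)$ be positive on $(-1,1)$ and zero elsewhere. For all large $K$, the modified data*
$$f^\varepsilon+K\varphi(F_i/\varepsilon)\,(0,\partial_xF_i),\qquad f^{0\varepsilon}+K^2\varphi(F_i/\varepsilon)$$
*satisfy (L1) and (L2), so that Theorem 1.3 applies to them.*

**Remark 1.6.** Compared with [8], we need neither convexity of $\Omega$ or of the sets of derivatives, nor continuity of any control, nor an affine structure. Costs that are strictly convex in the control are allowed.

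The lift has to be unique only on the whole interval, and only among those satisfying the endpoint condition. For example, (A4) is automatic when the final time is fixed and the final state is free. Indeed, a lift exists by Remark 2.5, $P(\bar T)$ is determined by $p^0$, and each jump is determined by $H=0$ and transversality.

On the other hand, our data are $C^1$ in time, and the smoothing is confined to layers. Section 3 shows that some restriction on the smoothing is unavoidable.

**Remark 1.7.** Both layer conditions hold if $a_i>0$ everywhere. For (1.3), this is the case when the control does not affect the normal velocities, as for a position-dependent interface and a control acting on the acceleration. If a layer condition fails only through an equality, Theorem 1.4 shows that convergence is unstable. It does not decide whether the unperturbed family converges.

**Remark 1.8.** Global minimizers are covered when there is no distant competitor. Suppose that $\tilde f^\varepsilon$ is defined, with the same regularity and convexity, on a neighborhood of a compact neighborhood $\mathcal K$ of the reference curve, and is uniformly bounded there. Let $\mathcal V(z)$ be the intersection, over $\delta>0$, of the closed convex hull of the extended velocity sets of $\tilde f^\varepsilon(z',\cdot)$ with $\varepsilon<\delta$ and $|z'-z|<\delta$. Assume that $\bar z$ is the only curve in $\mathcal K$, with endpoints in $M$, for which $(\dot z,\ell)\in\mathcal V(z)$ and $\int\ell\le\bar C$ for some integrable $\ell$.

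Under (L1), the bound (2.9) and the closure theorem for convex differential inclusions [6] show that the global regularized minimizers in $\mathcal K$ tend to $\bar z$. They then solve $(\mathrm{OCP})_{\varepsilon,r}$ for small $r$ and $\varepsilon$. If (L2) also holds, Theorem 1.3 applies to them.

## 2. Proof of the main results

The adjoint equation has coefficients of size $1/\varepsilon$ in the layers, so we must show that a minimizer spends only time $O(\varepsilon)$ there. We obtain this from optimality, before using any regularized adjoint vector.

We stop the motion during the layer crossings and at all nearby times of slow normal progress. The remaining curve is uniformly transversal, and a small correction turns it into a hybrid process. Uniqueness of the lift gives the first-order price of the correction, and (L2) shows that the removed time was costly.

Removing the slow times outside the layers matters. Without this step a corrected arc could leave its region, which is the difficulty found in [3] for the reduction of [7].

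Assumptions (A1)–(A5) hold throughout. We drop the index $i$ when only one crossing is involved.

### 2.1. Preliminaries

#### 2.1.1. The Hamiltonian in a layer

Set $h(y,\lambda)=\max_{u\in\Omega}(\lambda a(y,u)-c(y,u))$. At $(y,\lambda)=(-1,0)$ and $(1,\nu)$, the maximized expression is the corresponding one-sided Hamiltonian at the crossing. Take limit points of $\bar u(t)$ as $t\to t_i^{\mp}$, along times at which (1.1) and the inequality of Definition 1.1 hold. This gives
$$h(-1,0)=h(1,\nu)=0,\quad\text{each maximum being attained at a control with }a>0.\tag{2.1}$$

**Lemma 2.1.** *Assume (L1) and (L2). Then $\Lambda$ is well defined and continuous, $\Lambda(-1)=0$, and $\Lambda(1)=\nu$. There is $\sigma_0>0$ such that, for each $\sigma\in(0,\sigma_0]$ and some $\gamma_\sigma>0$,*
$$h(y,\Lambda(y)-\sigma)\le-\gamma_\sigma,\qquad h(y,\Lambda(y)+\sigma)\ge\gamma_\sigma\qquad\text{for all }y.\tag{2.2}$$
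*After decreasing $\kappa$ and $\rho$, there is $\gamma_0>0$ such that*
$$a(y,u)\le2\kappa\ \Longrightarrow\ \Lambda(y)a(y,u)-c(y,u)\le-2\gamma_0,\tag{2.3}$$
*and, for $t\in W_i$,*
$$\langle\nabla F_i(\bar z(t)),f_j(\bar z(t),u)\rangle\le2\kappa\ \Longrightarrow\ H_j(\bar z(t),\bar P(t),-1,u)\le-2\gamma_0 .\tag{2.4}$$
*Here $j=i-1$ for $t\le t_i$ and $j=i$ for $t\ge t_i$, with the corresponding one-sided value of $\bar P$ at $t_i$.*

*Proof.* Fix $y$. The set $\{(a(y,u),c(y,u)+s):u\in\Omega,\ s\ge0\}$ is closed and convex. By (L2) it does not contain the origin. Strict separation gives $\lambda'\in\mathbb R$ and $\chi\ge0$ with $\max_u(\lambda'a-\chi c)<0$. Since $c$ is bounded, we may take $\chi>0$. Thus $h(y,\lambda_0)<0$ for $\lambda_0=\lambda'/\chi$.

By (L1), the convex function $h(y,\cdot)$ tends to $+\infty$ at $+\infty$. It therefore has a unique zero $\lambda_1>\lambda_0$, is negative on $[\lambda_0,\lambda_1)$, and is positive beyond $\lambda_1$. A maximizer at $(y,\lambda_1)$ satisfies $c=\lambda_1a$ and $\lambda_0a<c$, hence $a>0$. Since $c\ge\lambda_1a$ for all controls, we get $\lambda_1=\Lambda(y)$.

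The strict signs persist for nearby $y$. This proves continuity of $\Lambda$ and, by compactness of $[-1,1]$, gives (2.2). The values at $\pm1$ follow from (2.1).

The pairs $(y,u)$ with $|y|\le1$ and $\Lambda a=c$ form a compact set on which $a>0$. Decrease $\kappa$ so that $a>3\kappa$ there. Then $\Lambda a-c\le-3\gamma_0$ on $\{a\le3\kappa\}$ for some $\gamma_0>0$. This gives (2.3). Applied at $y=\pm1$, it gives (2.4) for small $\rho$, by continuity. ∎

#### 2.1.2. Weak limits of controls

A *representation* of $\bar z$ is a measurable family $(\mu_t)$ of probability measures on $\Omega$ such that
$$\int\tilde f(\bar z(t),u)\,d\mu_t(u)=\tilde f(\bar z(t),\bar u(t))\quad\text{a.e.}$$

**Lemma 2.2.**

(a) *Let $\varepsilon_k\to0$, and let $(z_k,u_k)$ be regularized processes on $[0,T_k]$, with costs $C_k$ and $d(z_k,\bar z)\to0$. Then $\liminf C_k\ge\bar C$. If $C_k\to\bar C$, every Young measure limit of $(u_k)$ is a representation.*

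(b) *Let $\mu$ be a representation. For a.e. $t$, and every $(P,p^0)$ with $p^0\le0$,*
$$H(\bar z(t),P,p^0,\cdot)\le0=\int H\,d\mu_t\quad\Longrightarrow\quad\int\partial_zH\,d\mu_t=\partial_zH(\bar z(t),P,p^0,\bar u(t)).$$

*Proof.* (a) Along a subsequence, $\mathbf 1_{[0,T_k]}dt\otimes\delta_{u_k(t)}$ converges weakly to $\mathbf 1_{[0,\bar T]}dt\otimes\mu_t$. The data are uniformly bounded. They equal $\tilde f$ along $z_k$ outside shrinking neighborhoods of the crossing times. Hence $\dot{\bar z}=\int f\,d\mu_t$ and $C_k\to\iint f^0d\mu_t\,dt$. Integrating $H(\bar z,\bar P,-1,\cdot)\le H(\bar z,\bar P,-1,\bar u)$ against $\mu_t$ gives $\int f^0d\mu_t\ge f^0(\bar z,\bar u)$. Both assertions follow.

(b) Write $z=\bar z(t)$, suppress $(P,p^0)$, and fix $w\in\mathbb R^{1+n}$. By (A1), for small $s>0$ there is $v_s\in\Omega$ with
$$f(z+sw,v_s)=\int f(z+sw,\cdot)\,d\mu_t,\qquad f^0(z+sw,v_s)\le\int f^0(z+sw,\cdot)\,d\mu_t .$$
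Since $p^0\le0$ and $H(z,\cdot)\le0=\int H(z,\cdot)\,d\mu_t$,
$$s\int\partial_zH(z,\cdot)\,w\,d\mu_t+o(s)\le H(z+sw,v_s)\le s\,\partial_zH(z,v_s)\,w+o(s).$$
A limit point $v$ of $v_s$ has the same velocity as $\bar u(t)$ and no larger running cost. The maximization condition for $\bar P$ forces the costs to be equal. By (A5), $\partial_zH(z,v)=\partial_zH(z,\bar u(t))$. Thus $\int\partial_zH\,w\,d\mu_t\le\partial_zH(z,\bar u(t))w$. Replacing $w$ by $-w$ gives equality. ∎

Consequently, replacing $\bar u$ by a representation in (1.1)–(1.2) does not change the set of lifts.

#### 2.1.3. Restoring the constraints

The next lemma is a variant of the classical penalization proof of metric regularity, in which we also keep track of the cost.

**Lemma 2.3.** *Let $\mathcal C$ be a closed subset of a Euclidean space, and let $\bar\theta\in\mathcal C$. Let $J_k$ (scalar) and $\Phi_k$ (vector-valued) be $C^1$ on a fixed ball centered at $\bar\theta$. Assume that $(\Phi_k,D\Phi_k,\nabla J_k)(\theta)\to(0,A,q)$ as $(k,\theta)\to(\infty,\bar\theta)$. Let $\bar\lambda$ and $\eta>0$ be such that*
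$$0\in\chi q+A^\top(\chi\bar\lambda+\eta e)+N_{\mathcal C}(\bar\theta)\tag{2.5}$$
*has no solution with $\chi\in[0,1]$ and $|e|=1$. If $\theta_k\in\mathcal C$ and $\theta_k\to\bar\theta$, then for large $k$ there are $\theta_k'\in\mathcal C$, tending to $\bar\theta$, with*
$$\Phi_k(\theta_k')=0,\qquad J_k(\theta_k')\le J_k(\theta_k)+\langle\bar\lambda,\Phi_k(\theta_k)\rangle+\eta|\Phi_k(\theta_k)| .$$

*Proof.* Put $L_k=J_k+\langle\bar\lambda,\Phi_k\rangle$ and $\varrho_k=|\Phi_k(\theta_k)|\to0$. If $\varrho_k=0$, take $\theta_k'=\theta_k$. Otherwise let $\theta_k'$ minimize
$$(L_k(\theta)-L_k(\theta_k))_++\eta|\Phi_k(\theta)|+\sqrt{\varrho_k}\,|\theta-\theta_k|$$
on the intersection of $\mathcal C$ with a fixed smaller closed ball. The minimum is at most $\eta\varrho_k$. So $|\theta_k'-\theta_k|\le\eta\sqrt{\varrho_k}$ and $L_k(\theta_k')\le L_k(\theta_k)+\eta\varrho_k$.

Suppose that $\Phi_k(\theta_k')\ne0$. The Fermat and sum rules [10] give $\chi_k\in[0,1]$ and a unit vector $e_k$ such that
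$$-\chi_k\nabla L_k(\theta_k')-\eta D\Phi_k(\theta_k')^\top e_k$$
lies within $\sqrt{\varrho_k}$ of $N_{\mathcal C}(\theta_k')$. The limiting normal cone has closed graph. If this happened infinitely often, we would obtain a solution of (2.5). ∎

We apply the lemma to systems with inserted transitions. A sequence of $C^1$ maps $\tilde R_k=(R_k,R^0_k)$, defined on a fixed ball centered at $z_i$, is *near the identity* if it converges uniformly to $(\mathrm{Id},0)$ and $D\tilde R_k(z)\to(\mathrm{Id},0)$ as $(k,z)\to(\infty,z_i)$. Composing such maps and adding their cost components preserves this property, on a smaller ball.

Consider the following data:

- controls $u_k$ and measurable sets $K_k\subset[0,\bar T+1]$, such that $\mathbf 1_{K_k}\to\mathbf 1_{[0,\bar T]}$ in $L^1$ and $\mathbf 1_{K_k}ds\otimes\delta_{u_k(s)}$ converges weakly to a representation $\mu$;
- times $s_{i,k}\to t_i$, with $s_{0,k}=0$ and $s_{N+1,k}=\bar T+1$;
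- levels $b_{i,k}\to0$ and maps $\tilde R_{i,k}$ near the identity.

With $j$ defined by $s\in(s_{j,k},s_{j+1,k})$, we require
$$\langle\nabla F_i(\bar z(s)),f_j(\bar z(s),u_k(s))\rangle\ge\kappa/2\quad\text{for a.e. }s\in K_k\cap W_i.\tag{2.6}$$
We use two cases.

**(h)** $b_{i,k}=0$ and $\tilde R_{i,k}=(\mathrm{Id},0)$.

**(r)** $b_{i,k}=-\varepsilon_k$. Each $z$ in the ball with $F_i(z)=-\varepsilon_k$ is joined to $R_{i,k}(z)\in\{F_i=\varepsilon_k\}$ by an arc of the regularized system, of cost at most $R^0_{i,k}(z)$.

Choose finitely many pairs $(I_l,v_l)$, $1\le l\le p$, where $I_l\subset[0,\bar T]$ is an interval and $v_l\in\Omega$. For $\theta=(\zeta^0,\zeta^1,\omega_0,\dots,\omega_p)$, solve
$$(\dot z,\dot z^0)=\mathbf 1_{K_k}\Big[(1-\omega_0)\tilde f_j(z,u_k)+\sum_{l=1}^p\omega_l\mathbf 1_{I_l}\tilde f_j(z,v_l)\Big],\qquad (z,z^0)(0)=(\zeta^0,0).\tag{2.7}$$
At $s_{i,k}$, replace $(z,z^0)$ by $(R_{i,k}(z),z^0+R^0_{i,k}(z))$. Define
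$$J_k(\theta)=z^0(\bar T+1),\qquad \Phi_k(\theta)=\Big(\big(F_i(z(s_{i,k}^-))-b_{i,k}\big)_{i=1}^N,\ z(\bar T+1)-\zeta^1\Big).$$
Finally, put
$$\mathcal C=M\times\mathbb R_+^{p+1},\qquad\bar\theta=(\bar z(0),\bar z(\bar T),0),\qquad\bar\lambda=(\nu_1,\dots,\nu_N,-\bar P(\bar T)).$$
At $\omega=0$, the values of $J_k$ and $\Phi_k$ do not depend on the pairs $(I_l,v_l)$.

**Proposition 2.4.** *Let $\zeta_k\in M$ tend to $(\bar z(0),\bar z(\bar T))$, put $\theta_k=(\zeta_k,0)$, and let $\eta>0$. For large $k$ there is an admissible process, hybrid in case (h) and regularized in case (r), whose distance to $\bar z$ tends to zero and whose cost is at most*
$$J_k(\theta_k)+\langle\bar\lambda,\Phi_k(\theta_k)\rangle+\eta|\Phi_k(\theta_k)| .$$

*Proof.* By Gronwall's inequality, $J_k$ and $\Phi_k$ are defined and $C^1$ on a fixed ball for large $k$. Let $(k,\theta)\to(\infty,\bar\theta)$. Compactness and uniqueness for the limiting equation show that the solutions of (2.7) converge uniformly to $\bar z$. The coefficients and sources of their variational equations are bounded and converge weakly star, and the differentials of the transitions tend to $(\mathrm{Id},0)$. Thus the convergence hypothesis of Lemma 2.3 holds, with $(A,q)$ computed along $(\bar z,\mu)$ without transitions.

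Given $\chi\in[0,1]$ and $\lambda=(\lambda_1,\dots,\lambda_N,\psi)$, let $P$ solve
$$\dot P=-\int\partial_zH(\bar z,P,-\chi,u)\,d\mu_t(u),\qquad P(\bar T)=-\psi,\qquad P(t_i^+)-P(t_i^-)=\lambda_i\xi_i .$$
Integration by parts shows that the components of $\chi q+A^\top\lambda$ with respect to $\zeta^0,\zeta^1,\omega_0,\omega_l$ are
$$-P(0),\qquad P(\bar T),\qquad \iint H\,d\mu_t\,dt,\qquad-\int_{I_l}H(\bar z,P,-\chi,v_l)\,dt .$$
So (2.5), with $\lambda=\chi\bar\lambda+\eta e$, means that the endpoint condition in (1.2) holds, that $\iint H\,d\mu_t\,dt\ge0$, and that $\int_{I_l}H(\bar z,P,-\chi,v_l)\,dt\le0$ for each $l$.

The solutions $(\chi,e)$ form a compact set, which decreases as pairs are added. Suppose it is nonempty for every finite family. Then one $(\chi,e)$ works for all pairs. It follows that $H(\bar z,P,-\chi,\cdot)\le0$ and $\int H\,d\mu_t=0$ almost everywhere. The pair $(P,-\chi)$ is nonzero because $(\chi,\lambda)\ne0$, and it is a lift by Lemma 2.2(b). Now (A4) gives $\lambda=\chi\bar\lambda$, a contradiction. Hence Lemma 2.3 applies to some finite family.

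Consider the curve with parameter $\theta_k'$. Between transitions, its time component has derivative
$$\mathbf 1_{K_k}\Big(1-\omega_0+\sum\omega_l\mathbf 1_{I_l}\Big),$$
which lies in $[1/2,2]$ on $K_k$. Off $K_k$ the curve is stationary. Reparametrize it by its time component. Its extended velocity is then a convex combination of values of $\tilde f_j$. By (A1) and Filippov's selection lemma [6], an ordinary control generates the same curve at no greater cost.

It remains to check that each arc lies in the correct region. Outside the windows this follows from uniform convergence. In $W_i$, (2.6) gives $\frac d{ds}F_i(z)\ge\frac\kappa4\mathbf 1_{K_k}$ for large $k$. Thus $F_i$ increases strictly with physical time on each side of the transition, and it equals $b_{i,k}$ just before the transition.

In case (h), the interface is therefore crossed exactly once. In case (r), the outer arcs avoid the layers, and we insert the prescribed regularized arcs, whose durations tend to zero. The endpoints belong to $M$ because $\Phi_k(\theta'_k)=0$. ∎

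**Remark 2.5.** The last part of this proof uses only (A1) and (A2). Take case (h) with $u_k=\bar u$, $K_k=[0,\bar T]$ and $s_{i,k}=t_i$. By (A3), $\bar\theta$ minimizes $J_k$ locally on $\mathcal C\cap\{\Phi_k=0\}$. The Fritz John rule and the same compactness argument then give a lift. So the content of (A4) is uniqueness and normality.

### 2.2. Proof of Theorem 1.3

We begin with an upper bound, in a form that will also serve for Theorem 1.4.

**Proposition 2.6.** *Let $\varepsilon_k\le\tau_k\to0$. Let $\tilde R_{i,k}$ be near the identity and as in case (r), with*
$$\tilde R_{i,k}(z)-(z,0)=\tau_k(D_i,D_i^0)+o(\tau_k)\quad\text{as }(k,z)\to(\infty,z_i).$$
*Then, for every $r>0$,*
$$V_r^{\varepsilon_k}\le\bar C+\varepsilon_k\sum_i\nu_i+\tau_k\sum_i\big(D_i^0-\langle\bar P(t_i^+),D_i\rangle\big)+o(\tau_k).\tag{2.8}$$

*Proof.* Take $u_k=\bar u$, $K_k=[0,\bar T]$, $s_{i,k}=t_i$ and $\theta_k=\bar\theta$. Let $\Delta_k$ be the solution of (2.7) minus $\bar z$. Then $\Delta_k=O(\tau_k)$, and
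$$\Phi_k(\bar\theta)=\Big(\big(\langle\xi_i,\Delta_k(t_i^-)\rangle+\varepsilon_k\big)_i,\ \Delta_k(\bar T)\Big)+o(\tau_k).$$
By the adjoint equation, the derivative of $\langle\bar P,\Delta_k\rangle$ between crossings equals the difference of the running costs, up to $o(\tau_k)$. Adding the jumps gives
$$\langle\bar P(\bar T),\Delta_k(\bar T)\rangle-(J_k(\bar\theta)-\bar C)=\sum_i\Big(\nu_i\langle\xi_i,\Delta_k(t_i^-)\rangle+\tau_k\langle\bar P(t_i^+),D_i\rangle-\tau_kD_i^0\Big)+o(\tau_k).$$
Thus $J_k(\bar\theta)+\langle\bar\lambda,\Phi_k(\bar\theta)\rangle$ equals the right-hand side of (2.8). Since $\Phi_k(\bar\theta)=O(\tau_k)$, Proposition 2.4 with arbitrary $\eta$ concludes the proof. ∎

**Lemma 2.7.** *Suppose that $a(\cdot,v)>0$ on $[y',y'']$. For $z$ near $z_i$ with $F(z)=\varepsilon y'$, follow $f^\varepsilon(\cdot,v)$ until $F=\varepsilon y''$. As $\varepsilon\to0$, the resulting endpoint and cost extend to maps $\tilde R^\varepsilon$ near the identity, and*
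$$\tilde R^\varepsilon(z)-(z,0)=\varepsilon\int_{y'}^{y''}\frac{\tilde g(y,v)}{a(y,v)}\,dy+o(\varepsilon)\quad\text{as }(\varepsilon,z)\to(0,z_i).$$

*Proof.* By (R2), $\langle\nabla F,f^\varepsilon\rangle$ is bounded below by a positive constant between the two levels, in a fixed small ball. So the transit time is $O(\varepsilon)$, and the endpoint and cost define a $C^1$ map $(\Pi,\Pi^0)$ on the initial level. Taking $y=F/\varepsilon$ as the independent variable gives the expansion for this map.

Let $w_0$ be a unit vector tangent to the initial level. As $(\varepsilon,z)\to(0,z_i)$ we have $\langle\xi,w_0\rangle=o(1)$. By (R2), $\varepsilon\,\partial_z\tilde f^\varepsilon w_0=o(1)$ along the arc. Also $\partial_z\tilde f^\varepsilon=O(1/\varepsilon)$, and the arc lasts $O(\varepsilon)$.

By Gronwall's inequality, the solution of the variational equation starting at $w_0$ is $w=w_0+o(1)$, and $\int\partial_zf^{0\varepsilon}w\,dt=o(1)$. The derivative of the exit time is $-\langle\nabla F,w\rangle/\langle\nabla F,f^\varepsilon\rangle=o(1)$. Hence $D\Pi\,w_0=w_0+o(1)$ and $D\Pi^0w_0=o(1)$.

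Let $\pi$ be the projection onto $\{F=\varepsilon y'\}$ along $\xi$. It is $C^1$ near $z_i$, with uniformly bounded differential. The maps $R^\varepsilon=\mathrm{Id}+\Pi\circ\pi-\pi$ and $R^{0\varepsilon}=\Pi^0\circ\pi$ have the required properties. ∎

Under (L1), compactness provides piecewise constant controls $v_i(y)$ such that $a_i(\cdot,v_i)>0$ on the closure of each piece of $[-1,1]$. Compose the maps of Lemma 2.7 and apply Proposition 2.6 with $\tau_k=\varepsilon_k$. Since $g_i^0-\langle\bar P(t_i^+),g_i\rangle=c_i-\nu_ia_i$, we get
$$V^\varepsilon_r\le\bar C+\varepsilon\sum_i\Big(\int_{-1}^1\frac{c_i}{a_i}(y,v_i(y))\,dy-\nu_i\Big)+o(\varepsilon).\tag{2.9}$$
For the rest of this subsection, assume (L1) and (L2). By continuity of $\Lambda_i$, we can choose $v_i$ with $c_i/a_i$ uniformly as close to $\Lambda_i$ as we wish. Thus
$$V^\varepsilon_r\le\bar C+\varepsilon\Theta+o(\varepsilon).\tag{2.10}$$

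For the lower bound, fix $\kappa,\rho$ as in Lemma 2.1. When $d(z,\bar z)$ and $\varepsilon$ are small, a regularized process has $F_i(z)<-\varepsilon$ at the start of $W_i$ and $F_i(z)>\varepsilon$ at its end. It meets no layer outside the windows. Let $t_i'$ be the first time in $W_i$ with $F_i(z)=-\varepsilon$, and let $t_i''$ be the last with $F_i(z)=\varepsilon$. Put
$$B=\bigcup_i\Big([t_i',t_i'']\cup\big\{t\in W_i:\tfrac d{dt}F_i(z(t))<\kappa\big\}\Big),\qquad\beta=|B| .$$
Velocities are bounded, so $\varepsilon=O(\beta)$.

**Proposition 2.8.** *Let $\sigma\in(0,\sigma_0]$ and $\gamma=\min(\gamma_0,\gamma_\sigma)$, with constants common to all crossings. Let $\varepsilon_k\to0$, and let $(z_k,u_k)$ be admissible regularized processes with $d(z_k,\bar z)\to0$ and costs $C_k\to\bar C$. Then, for large $k$,*
$$C_k\ge\bar C+\varepsilon_k(\Theta-2N\sigma)+\tfrac12\gamma\beta_k .\tag{2.11}$$

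*Proof.* It suffices to prove (2.11) along a subsequence of any given subsequence. So we may assume that $u_k$ converges to a representation $\mu$.

*Step 1: the removed time tends to zero.* By (A2), $t'_{i,k}$ and $t''_{i,k}$ tend to $t_i$. The functions $H(\bar z,\bar P,-1,u_k)$ are nonpositive, and their integrals tend to $\iint H\,d\mu_t\,dt=0$. Outside any fixed neighborhood of the crossing times, (2.4) bounds them above by $-2\gamma_0$ on $B_k$ for large $k$. Hence $\beta_k\to0$.

*Step 2: comparison with the stopped system.* Use case (h) with
$$K_k=[0,T_k]\setminus B_k,\qquad s_{i,k}=t'_{i,k},\qquad\theta_k=(z_k(0),z_k(T_k),0).$$
Condition (2.6) follows from the definition of $B_k$. Let $\check z_k$ solve (2.7) with this parameter, and put $\Delta_k=z_k-\check z_k$. On $K_k$ both curves follow $f_j(\cdot,u_k)$. Gronwall's inequality gives $\Delta_k=O(\beta_k)$. Therefore
$$\Phi_k(\theta_k)=\Big(\big(-\varepsilon_k-\langle\xi_i,\Delta_k(s_{i,k})\rangle\big)_i,\ -\Delta_k(T_k)\Big)+o(\beta_k)=O(\beta_k).\tag{2.12}$$

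Define $Q_k$ by
$$\dot Q_k=-\mathbf 1_{K_k}\partial_zH_j(z_k,Q_k,-1,u_k),\qquad Q_k(T_k)=\bar P(\bar T),$$
with jumps $\nu_i\xi_i$ at $s_{i,k}$. By Lemma 2.2(b), $\bar P$ solves the limiting equation. Thus $Q_k(t)-\sum_{s_{i,k}<t}\nu_i\xi_i\to P_c(t)$ uniformly. Between jumps,
$$\tfrac d{dt}\langle Q_k,\Delta_k\rangle-f^{0\varepsilon_k}(z_k,u_k)+\mathbf 1_{K_k}f_j^0(\check z_k,u_k)=\mathbf 1_{B_k}H^{\varepsilon_k}(z_k,Q_k,-1,u_k)+o(\beta_k).$$
Integrating, adding the jumps and using (2.12), we find
$$J_k(\theta_k)+\langle\bar\lambda,\Phi_k(\theta_k)\rangle=C_k-\varepsilon_k\sum_i\nu_i+\int_{B_k}H^{\varepsilon_k}(z_k,Q_k,-1,u_k)\,dt+o(\beta_k).\tag{2.13}$$

*Step 3: the integral over $B_k$.* Consider a time $t\in B_k\cap W_i$ before $t'_{i,k}$ or after $t''_{i,k}$. Then $(z_k,Q_k)(t)$ is uniformly close to $(\bar z,\bar P)$ at $\min(t,t_i)$, respectively at $\max(t,t_i)$, with the appropriate one-sided limit. By (2.4), the integrand in (2.13) is at most $-\gamma_0$ there.

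On $(t'_{i,k},t''_{i,k})$, put $y_k=F_i(z_k)/\varepsilon_k$. There $z_k\to z_i$ and $Q_k\to\bar P(t_i^+)$ uniformly. By (R2),
$$H^{\varepsilon_k}=\nu_ia_i(y_k,u_k)-c_i(y_k,u_k)+o(1),\qquad\varepsilon_k\dot y_k=a_i(y_k,u_k)+o(1).$$
By (2.2), $c_i\ge(\Lambda_i-\sigma)a_i+\gamma_\sigma$ for all $(y,u)$. Hence
$$H^{\varepsilon_k}\le\big(\nu_i-\Lambda_i(y_k)+\sigma\big)\,\varepsilon_k\dot y_k-\gamma_\sigma+o(1).$$
The first term on the right is a total derivative. Its integral is $\varepsilon_k(2\nu_i-\int_{-1}^1\Lambda_i+2\sigma)$, whether or not $y_k$ is monotone. Consequently, (2.13) is at most
$$C_k-\varepsilon_k(\Theta-2N\sigma)-\gamma\beta_k+o(\beta_k).$$

*Step 4: conclusion.* By (2.12), we can fix $\eta>0$ with $\eta|\Phi_k(\theta_k)|\le\gamma\beta_k/4$ for large $k$. Proposition 2.4 produces admissible hybrid processes tending to $\bar z$. Their costs are at least $\bar C$ by (A3), and (2.11) follows. ∎

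We can now prove the theorem.

*Existence, and assertions 1 and 2.* There is $r_*\in(0,r_0]$ such that (2.11), with $\sigma=\sigma_0$, holds for every admissible regularized process with
$$\varepsilon\le r_*,\qquad d(z,\bar z)\le r_*,\qquad C^\varepsilon\le\bar C+r_* .$$
Otherwise, Lemma 2.2(a) would give a sequence contradicting Proposition 2.8.

Fix $r\le r_*$. By (2.10), $(\mathrm{OCP})_{\varepsilon,r}$ is feasible for small $\varepsilon$. Its constraints are closed and confine the curves to a compact set, and its extended velocity sets are convex. So it has a solution by Filippov's existence theorem [6]. Comparing (2.10) and (2.11), every solution satisfies
$$\beta=O(\varepsilon).\tag{2.14}$$

Let $z^*$ be a limit of solutions as $\varepsilon\to0$; such limits exist by the Arzelà–Ascoli theorem. By (2.14), $\frac d{dt}F_i(z^*)\ge\kappa$ on $W_i$. Thus $z^*$ meets the interfaces exactly $N$ times. Pass to a Young measure limit between these times, and use (A1) and Filippov's lemma. We find that $z^*$ belongs to an admissible hybrid process of cost at most $\bar C$. By (A3), $z^*=\bar z$.

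This proves assertion 1, since the velocities are bounded. Assertion 2 follows from (2.10), Lemma 2.2(a) and Proposition 2.8, on letting $\sigma\to0$.

*Assertion 5.* Every Young measure limit of $u^\varepsilon$ is a representation, hence equals $\delta_{\bar u}$. This gives convergence in measure, and therefore in $L^1$.

*Assertion 4.* For small $\varepsilon$ the constraint $d\le r$ is inactive. So the maximum principle with free final time [13, Section 8.7] gives lifts. Take any sequence $\varepsilon_k\to0$ and any lifts, normalized by $|P_k(T_k)|+|p^0_k|=1$. By (2.14),
$$\int_0^{T_k}|\partial_z\tilde f^{\varepsilon_k}(z_k,u_k)|\,dt=O(1+\beta_k/\varepsilon_k)=O(1).$$
Hence $P_k$ is uniformly bounded, and it is uniformly Lipschitz on the intervals between the layer crossings. On $[t'_{i,k},t''_{i,k}]$, whose length is $O(\varepsilon_k)$, (R2) and the adjoint equation give
$$P_k(t)=P_k(t'_{i,k})+\lambda_{i,k}(t)\,\xi_i+o(1)\tag{2.15}$$
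uniformly. Here $\lambda_{i,k}$ is continuous, uniformly bounded, and zero at $t'_{i,k}$.

Extract a subsequence along which $u_k$ converges to a representation $\mu$, $p_k^0\to p^0$, and $P_k\to P$ away from the crossing times. The limit is nonzero and solves the adjoint equation averaged against $\mu$. Its jumps are parallel to the $\xi_i$ by (2.15). The endpoint condition passes to the limit, as do $H\le0$ and $\int H\,d\mu_t=0$.

By Lemma 2.2(b) and (A4), $(P,p^0)$ is a positive multiple of $(\bar P,-1)$. Since the sequence was arbitrary, all lifts are normal for small $\varepsilon$. After normalizing $p^{0\varepsilon}=-1$, the convergence (1.4) holds uniformly outside the intervals $(t_i',t_i'')$, and $P^\varepsilon(t_i')\to\bar P(t_i^-)$.

Use (2.15) with this normalization. The maximized Hamiltonian is continuous and vanishes, so
$$h_i(y_i^\varepsilon(t),\lambda_i^\varepsilon(t))\to0\quad\text{uniformly on }[t_i',t_i''].$$
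Fix $\sigma\in(0,\sigma_0]$. The continuous function $\lambda_i^\varepsilon-\Lambda_i(y_i^\varepsilon)$ vanishes at $t_i'$. By (2.2), it cannot take the values $\pm\sigma$ when $\varepsilon$ is small. It therefore tends uniformly to zero, which proves (1.4).

*Assertion 3.* On $[t_i',t_i'']$, the equality $H^\varepsilon=0$ and (1.4) give $\Lambda_ia_i-c_i=o(1)$ along the solution. By (2.3), $a_i>2\kappa$, so $\frac d{dt}F_i(z^\varepsilon)\ge\kappa$ for small $\varepsilon$. On the rest of $W_i$, a normal velocity below $\kappa$ would force $H^\varepsilon\le-\gamma_0$, as in Step 3 above. This contradicts $H^\varepsilon=0$. ∎

### 2.3. Proof of Theorem 1.4 and Corollary 1.5

*Assertion 1.* By (R2), for $z$ close to $z_i$ and small $\varepsilon$, every control makes $F_i$ strictly decrease near the level $F_i=\varepsilon y$. For small $r$, a process with $d(z,\bar z)\le r$ must pass from below this level to above it while staying close to $z_i$. This is impossible. It also excludes convergence for any $r$, since convergent solutions eventually enter every smaller neighborhood of $\bar z$.

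*Assertion 2.* Near $z_i$, define
$$\tilde Y(z)=\vartheta(z)\,\tilde G_i(z,y,v^+)+(1-\vartheta(z))\,\tilde G_i(z,y,v^-),$$
with $\vartheta$ determined by $\langle\nabla F_i,Y\rangle=0$. By (1.5), $\vartheta$ takes values in $(0,1)$. It is $C^1$ because $F_i$ is $C^2$. The second inequality in (1.5) says that
$$c_*:=Y^0(z_i)-\langle\bar P(t_i^+),Y(z_i)\rangle<0 .$$
The flow of $Y$ preserves the level $F_i=\varepsilon y$. By convexity, its arcs on that level are arcs of the regularized system, with running cost at most $Y^0$.

Suppose that $\limsup V_r^\varepsilon\ge\bar C$. Choose $\varepsilon_k\le k^{-2}$ with $V_r^{\varepsilon_k}\ge\bar C-k^{-2}$, and let $\tau_k=1/k$. Cross each layer using (L1) and Lemma 2.7. In the $i$th layer, interrupt the crossing at the level $\varepsilon_ky$ to follow $Y$ for time $\tau_k$. These maps are near the identity, with $(D_i,D_i^0)=\tilde Y(z_i)$ and all other increments $o(\tau_k)$. Proposition 2.6 gives
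$$V_r^{\varepsilon_k}\le\bar C+c_*/k+o(1/k),$$
a contradiction. So $\limsup V_r^\varepsilon<\bar C$, and Lemma 2.2(a) excludes convergence.

*Assertion 3.* The perturbations allowed in the definition of stability preserve standard regularizations. By compactness, small ones preserve (L1) and (L2). Sufficiency thus follows from Theorem 1.3.

For necessity, suppose that a condition fails at the $i$th crossing. Then $a_i$ takes a nonpositive value, and it takes a positive one by (2.1). Hence $\partial_xF_i(z_i)\ne0$. At any chosen $y\in(-1,1)$, we can therefore add prescribed constants to $a_i(y,\cdot)$ and $c_i(y,\cdot)$, using a perturbation whose supremum norm is of the same order.

If (L1) fails at $y$, then $|y|<1$ by (2.1). An arbitrarily small decrease of $a_i(y,\cdot)$ puts us in the situation of assertion 1.

If (L1) holds at all crossings and (L2) fails, take $(y_0,v^-)$ with $a_i=0$ and $c_i\le0$. Let $A=\min_y\max_ua_i>0$ and $S=\max|c_i|$. For small $\delta>0$, choose $y\in(-1,1)$ and $v^+$ with
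$$|a_i(y,v^-)|<\delta,\qquad c_i(y,v^-)<\delta,\qquad a_i(y,v^+)\ge A .$$
Lower $a_i(y,\cdot)$ by $2\delta$ and $c_i(y,\cdot)$ by $(2+6S/A)\delta$. The new normal velocity at $v^-$ lies in $(-3\delta,-\delta)$. The new ratio $c_i/a_i$ exceeds $2S/A$ at $v^-$ and is at most $2S/A$ at $v^+$. The perturbation is $O(\delta)$ and preserves (L1), so assertion 2 applies. ∎

*Proof of Corollary 1.5.* The first statement follows from Theorem 1.4. For the second, put $n_i=\partial_xF_i(z_i)$. If $n_i=0$, then $a_i$ is a positive constant and there is nothing to prove. Otherwise, the modified functions are
$$a^K=a_i+K\varphi|n_i|^2,\qquad c^K=c_i+K\varphi\,\big(K-\langle\bar P(t_i^-),(0,n_i)\rangle\big).$$
Condition (L1) holds near $y=\pm1$ by (2.1), and elsewhere for large $K$.

Suppose that (L2) fails at $(y_K,u_K)$ along a sequence $K\to\infty$. Then $K^2\varphi(y_K)$ is bounded, so $K\varphi(y_K)\to0$. A limit point $(y,u)$ satisfies $y=\pm1$, $a_i(y,u)=0$ and $c_i(y,u)\le0$. This contradicts the hypothesis. ∎

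## 3. Application to two minimal time problems

Both problems below are regularized by (1.3). They are control-affine, the optimal controls take extreme values, and all velocity and derivative sets are affine images of a convex $\Omega$.

### 3.1. A layer that cannot be crossed

Let $n=1$ and $\Omega=[-1,1]$, with
$$\dot x=2u-1\quad(x<0),\qquad\dot x=-2u-1\quad(x>0).$$
We steer $-1$ to $1$ in minimal time. The unique solution has $\dot x=1$, with $\bar u=1$ and then $\bar u=-1$. The crossing is transversal. On any subinterval, $H=0$ gives $p=-p^0$ for the spatial adjoint $p$, so the lift is unique and normal. Thus hypotheses $(H_1)$–$(H_5)$ and $(H_6')$ of [8] hold.

The regularized equation is $\dot x=2(1-2b(x/\varepsilon))u-1$. Where $b=1/2$, it reads $\dot x=-1$ for every control. The target is therefore unreachable for every small $\varepsilon$, contrary to the existence assertion of [8, Theorem 1.6].

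Here (L1) fails, while (L2) holds at $y=\pm1$. Corollary 1.5 gives a convergent modification.

### 3.2. Navigation between opposite currents

Let $\Omega$ be the closed unit disk, $0<w_0<1$, and $k=\sqrt{1-w_0^2}$. Consider
$$\dot x=u+(0,w),\qquad w=w_0\ \ (x_2<0),\qquad w=-w_0\ \ (x_2>0).$$
We steer $(0,-1)$ to $(L,1)$ in minimal time, where $L>0$. Set
$$p_1=\frac{L}{\sqrt{4+k^2L^2}},\qquad q(w)=\frac{\sqrt{1-(1-w^2)p_1^2}-w}{1-w^2}.$$
For $w=\pm w_0$, the covector $p=(p_1,q(w))$ satisfies $|p|+wq(w)=1$. So the continuous piecewise linear function $p_1x_1+q(w)x_2$ grows at rate at most $1$ along any process, with equality only for $u=p/|p|$.

This control follows the straight segment between the endpoints. It is therefore the unique optimal control, and
$$\bar T=\frac{\sqrt{4+k^2L^2}}{k^2}.$$
On any subinterval, the control determines the direction of the adjoint vector, and $H=0$ determines $p^0<0$. Thus (A1)–(A5) hold, as do the hypotheses of [8].

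The regularized current is $w(y)=w_0(1-2b(y))$, with $y=x_2/\varepsilon$. We have
$$a=u_2+w(y),\qquad c=1-p_1u_1-q(w_0)\,a .$$
Condition (L1) always holds. On $\{a=0\}$, the minimum of $c$ is $1-p_1\sqrt{1-w(y)^2}$. Since $w$ vanishes somewhere, (L2) holds exactly when $p_1<1$, that is, when $L<2/w_0$.

If $L<2/w_0$, Theorem 1.3 applies with $\Lambda(y)=q(w(y))-q(w_0)$. The spatial adjoint vector is uniformly asymptotic to $(p_1,q(w(x_2^\varepsilon/\varepsilon)))$, and
$$T^\varepsilon=\bar T+\varepsilon\Big(\int_{-1}^1q(w(y))\,dy-q(w_0)-q(-w_0)\Big)+o(\varepsilon).$$

If $L>2/w_0$, then (1.5) holds at a zero of $w$, with $v^\pm=(\cos\phi,\pm\sin\phi)$ and small $\phi>0$. The gain can be exhibited directly. Reach the level where the current vanishes after a horizontal displacement $1/w_0$, travel along it at unit speed, and leave it at horizontal distance $1/w_0$ from the target. As $\varepsilon\to0$, the duration tends to $L+2w_0/k^2$, and
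$$\bar T^2-\Big(L+\frac{2w_0}{k^2}\Big)^2=\frac{(w_0L-2)^2}{k^2}>0 .$$
So the regularized minimal times stay bounded away from $\bar T$, although the regularized system is controllable. The same smoothing thus converges below the threshold $L=2/w_0$ given by (L2), and fails above it.

## References

[1] Y. Achdou, S. Oudet, and N. Tchou, *Effective transmission conditions for Hamilton–Jacobi equations defined on two domains separated by an oscillatory interface*, arXiv:1506.02998.

[2] G. Barles, A. Briani, and E. Chasseigne, *A Bellman approach for two-domains optimal control problems in $\mathbb R^N$*, ESAIM Control Optim. Calc. Var., 19 (2013), pp. 710–739.

[3] T. Bayen, A. Bouali, and L. Bourdin, *The hybrid maximum principle for optimal control problems with spatially heterogeneous dynamics is a consequence of a Pontryagin maximum principle for $L^1_\square$-local solutions*, SIAM J. Control Optim., 62 (2024); hal-03985420.

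[4] T. Bayen, A. Bouali, and A. Rapaport, *Regularization of optimal control problems on stratified domains using additional controls*, SIAM J. Control Optim. (2026); hal-04928858.

[5] T. Bayen, K. Boumaza, and A. Rapaport, *Necessary optimality condition for the minimal time crisis relaxing transverse condition via regularization*, ESAIM Control Optim. Calc. Var., 27 (2021), article 105.

[6] L. Cesari, *Optimization—Theory and Applications*, Springer, New York, 1983.

[7] A. V. Dmitruk and A. M. Kaganovich, *The hybrid maximum principle is a consequence of Pontryagin maximum principle*, Systems Control Lett., 57 (2008), pp. 964–970.

[8] T. Haberkorn and E. Trélat, *Convergence results for smooth regularizations of hybrid nonlinear optimal control problems*, SIAM J. Control Optim., 49 (2011), pp. 1498–1522.

[9] C. Imbert and R. Monneau, *Flux-limited solutions for quasi-convex Hamilton–Jacobi equations on networks*, Ann. Sci. Éc. Norm. Supér., 50 (2017), pp. 357–448.

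[10] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[11] J. Sotomayor and M. A. Teixeira, *Regularization of discontinuous vector fields*, in International Conference on Differential Equations (Lisboa, 1995), World Scientific, 1998, pp. 207–223.

[12] D. E. Stewart and M. Anitescu, *Optimal control of systems with discontinuous differential equations*, Numer. Math., 114 (2010), pp. 653–695.

[13] R. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[14] T. Westenbroek, X. Xiong, A. D. Ames, and S. S. Sastry, *Optimal control of piecewise-smooth control systems via singular perturbations*, technical report, arXiv:1903.11781, 2019.
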